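\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\begin{document}
\title{A Short Convergence Proof for Extragradient\\ with Markovian Stochasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Solodkin, Ermoshin, Gavrilenko and Beznosikov on the Extragradient method for strongly monotone variational inequalities (VI) with Markovian noise that is bounded only at the optimum. We shift the iterates by the solution of a single Poisson equation, taken at the optimum. The shifted iterates satisfy a one-step contraction in mean square, and the theorem follows by iterating it. The argument uses no delayed iterates, weighted sums or burn-in period. It keeps the original assumptions, step size range and numerical constant, and it slightly improves the deterministic term.
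\end{abstract}

\section{Introduction}
Variational inequalities cover minimization, saddle-point and equilibrium problems in one formulation. In reinforcement learning and decentralized optimization, the operator of such a problem is often observed along the trajectory of a Markov chain. The current sample is then correlated with the current iterate. A cross term that vanishes in expectation for independent samples has to be estimated, and this estimate tends to occupy most of a convergence proof.

Solodkin, Ermoshin, Gavrilenko and Beznosikov \cite{SEGB} studied the Extragradient method in this setting. Their main result \cite[Theorem 3.4]{SEGB} has two attractive features: the noise needs to be bounded only at the solution, and neither the step size nor the linear rate depends on the mixing time. Its proof compares each iterate with a much earlier one and then controls all the steps in between. The purpose of this paper is to obtain the same result from an inequality between two consecutive iterates.

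\subsection{Related Work}
The Extragradient method is due to Korpelevich \cite{Korpelevich}, and a stochastic version with independent samples was analyzed in \cite{JNT}. Mishchenko et al.\ \cite{Mishchenko} proposed using one sample for both half-steps, and showed that it then suffices to bound the variance at the optimum. The deterministic part of our argument follows the proof of their Theorem 2.

For Markovian noise, one common technique is to condition on the state of the chain several mixing times earlier \cite{SrikantYing}. Mitra \cite{Mitra} gave a short inductive version of it for temporal difference learning. Methods for VIs with Markovian samples were developed in \cite{KLL, Beznosikov, Nakul}, for other algorithms and noise models. For minimization, Even \cite{Even} analyzed SGD under the counterparts of our assumptions and obtained a linear rate free of the mixing time. The proof in \cite{SEGB} uses the conditioning technique, and it is the only earlier proof of that theorem that we know.

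A second classical technique uses the Poisson equation of the chain \cite{MP, BMP}. Absorbing its solution into an auxiliary iterate is a known device, see Li, Liang and Zhang \cite[Section 8.2]{LLZ} and the references there. Related corrections of second moments and Lyapunov functions appear in \cite{HKM, LXZ}. We borrow this device. What we add is the observation that, for same-sample Extragradient, the Poisson equation is needed only at the optimum, and that the negative term in the usual descent inequality controls the error of the shift at every admissible step size.

\subsection{Our Contributions}

\noindent$\bullet$ \textbf{A One-Step Proof}\\
We derive \cite[Theorem 3.4]{SEGB} from a geometric series (Lemma \ref{lem:poisson}) and a one-step descent inequality (Lemma \ref{lem:descent}). Both are proved here from the assumptions.

\medskip
\noindent$\bullet$ \textbf{The Bound at Full Strength}\\
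Theorem \ref{thm:main} has the same step size range and the same stochastic term as the original, including the constant $50$. The contraction factor improves from $1-\mu\gamma/2$ to $(1+\mu\gamma)^{-1}$, the burn-in term disappears, and the estimate can be started at any iteration.

\subsection{Notation}
The Euclidean inner product and norm on $\R^d$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a random vector $X$ we write $\rms{X}:=(\E\|X\|^2)^{1/2}$, which satisfies the triangle inequality. The Markov chain $\{\xi^t\}_{t\ge0}$ has state space $(\mathsf M,\mathcal M)$, kernel $\Q$ and invariant distribution $\pi$. We put $\Q f(m):=\int f(m')\,\Q(m,dm')$ and $\E_t:=\E[\,\cdot\mid\xi^0,\dots,\xi^t]$. For probability measures, $\|\nu-\nu'\|_{\mathrm{TV}}:=\sup_{A\in\mathcal M}|\nu(A)-\nu'(A)|$.

\section{Technical preliminaries}
Given a measurable oracle $F:\R^d\times\mathsf M\to\R^d$ with mean $F(z):=\E_{\xi\sim\pi}F(z,\xi)$, we look for a point $z^*$ with
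\begin{equation}\label{eq:vi}
\langle F(z^*),z-z^*\rangle\ge0\qquad\text{for all }z\in\R^d,
\end{equation}
that is, with $F(z^*)=0$. The four assumptions below are those of \cite{SEGB}. The first two concern the operator, and we state them with the uniform constants $L,\mu>0$.

\begin{assumption}[Lipschitzness]\label{as:lip}
For all $z,z'\in\R^d$ and $m\in\mathsf M$,
\[
\|F(z,m)-F(z',m)\|\le L\|z-z'\|.
\]
\end{assumption}

\begin{assumption}[strong monotonicity]\label{as:mon}
For all $z,z'\in\R^d$ and $m\in\mathsf M$,
\[
\langle F(z,m)-F(z',m),z-z'\rangle\ge\mu\|z-z'\|^2.
\]
\end{assumption}

The mean operator inherits both properties. Thus $z\mapsto z-\mu L^{-2}F(z)$ is a contraction, and \eqref{eq:vi} has exactly one solution. The other two assumptions concern the noise.

\begin{assumption}[noise at the optimum]\label{as:noise}
There is $\sigma_*>0$ with $\|F(z^*,m)\|\le\sigma_*$ for all $m\in\mathsf M$.
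\end{assumption}

\begin{assumption}[uniform geometric ergodicity]\label{as:mix}
The chain $\{\xi^t\}_{t\ge0}$ is stationary, and for all $k\ge1$,
\[
\sup_{m,m'\in\mathsf M}\|\Q^k(m,\cdot)-\Q^k(m',\cdot)\|_{\mathrm{TV}}\le2^{-k/\tmix}.
\]
\end{assumption}

As in \cite{SEGB}, where it serves as an iteration index, the mixing time $\tmix$ is a positive integer.

\section{Main results}
The method of \cite{SEGB} is recalled in Algorithm \ref{alg:eg}. Since $\|F(z,m)\|\le\sigma_*+L\|z-z^*\|$, the points $z^{t+\frac12}$ and $z^{t+1}$ are bounded functions of $\xi^0,\dots,\xi^t$, so no question of integrability arises.

\begin{algorithm}[ht]
\caption{Extragradient with Markovian noise}\label{alg:eg}
\begin{algorithmic}[1]
\State \textbf{Input:} starting point $z^0\in\R^d$, step size $\gamma$, horizon $T$
\For{$t=0,\dots,T$}
\State $z^{t+\frac12}=z^t-\gamma F(z^t,\xi^t)$
\State $z^{t+1}=z^t-\gamma F(z^{t+\frac12},\xi^t)$
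\EndFor
\end{algorithmic}
\end{algorithm}

We need two lemmas, one about the chain and one about the method. The first is the standard series solution of the Poisson equation, with an explicit bound.

\begin{lemma}\label{lem:poisson}
Let Assumptions \ref{as:lip}--\ref{as:mix} hold. There is a bounded measurable $h:\mathsf M\to\R^d$ such that
\[
h-\Q h=F(z^*,\cdot)\qquad\text{and}\qquad\rms{h(\xi)}\le\sqrt6\,\tmix\sigma_*\quad\text{for }\xi\sim\pi.
\]
\end{lemma}

\begin{proof}
For $k\ge0$, the function $g_k:=\Q^kF(z^*,\cdot)$ is bounded by $\sigma_*$ and has mean $F(z^*)=0$ under $\pi$. By Assumption \ref{as:mix} and \eqref{eq:tv},
\[
\|g_k(m)-g_k(m')\|\le2\sigma_*2^{-k/\tmix}\qquad\text{for all }m,m'.
\]
Averaging over $m'\sim\pi$ gives the same bound for $\|g_k(m)\|$. Hence $h:=\sum_{k\ge0}g_k$ converges uniformly, and $h-\Q h=g_0$. For independent $\xi,\xi'\sim\pi$, the zero mean also gives
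\[
\rms{g_k(\xi)}=\tfrac1{\sqrt2}\rms{g_k(\xi)-g_k(\xi')}\le\sqrt2\,\sigma_*2^{-k/\tmix}.
\]
We sum in blocks of $\tmix$ terms, using the bound $\sigma_*$ in the first block:
\[
\rms{h(\xi)}\le\tmix\sigma_*\Big(1+\sqrt2\sum_{j\ge1}2^{-j}\Big)=(1+\sqrt2)\,\tmix\sigma_*\le\sqrt6\,\tmix\sigma_*.\qedhere
\]
\end{proof}

Define the shifted iterates and their error by
\[
y^t:=z^t-\gamma h(\xi^t),\qquad V_t:=\E\|y^t-z^*\|^2.
\]
They are used only in the analysis. By stationarity, they stay close to the true iterates:
\begin{equation}\label{eq:close}
\rms{y^t-z^t}\le\eta:=\sqrt6\,\gamma\tmix\sigma_*.
\end{equation}
The Markov property gives $\E_th(\xi^{t+1})=\Q h(\xi^t)=h(\xi^t)-F(z^*,\xi^t)$, so the shift subtracts the noise at the optimum from the expected step:
\begin{equation}\label{eq:drift}
\E_t\big[y^t-y^{t+1}\big]=\gamma\big(F(z^{t+\frac12},\xi^t)-F(z^*,\xi^t)\big).
\end{equation}
Strong monotonicity applies directly to the right-hand side. From here on, the chain enters only through \eqref{eq:close} and \eqref{eq:drift}.

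\begin{lemma}\label{lem:descent}
Let Assumptions \ref{as:lip}--\ref{as:mix} hold and let $0<\gamma\le\min\{\frac1{2L},\frac1{4\mu}\}$. Then for all $t\ge0$,
\[
(1+\mu\gamma)V_{t+1}\le V_t+\tfrac{27}5\eta^2.
\]
\end{lemma}

\begin{proof}
Write $w:=z^{t+\frac12}$, $a:=\rms{y^{t+1}-w}$ and $b:=\rms{y^t-w}$. Since $w$ is determined by $\xi^0,\dots,\xi^t$, relation \eqref{eq:drift}, Assumption \ref{as:mon} and identity \eqref{eq:identity} give
\[
2\mu\gamma\,\E\|w-z^*\|^2\le2\,\E\langle y^t-y^{t+1},w-z^*\rangle=V_t-V_{t+1}+a^2-b^2.
\]
As $V_{t+1}\le2\E\|w-z^*\|^2+2a^2$ and $2\mu\gamma\le\frac12$, it follows that
\[
(1+\mu\gamma)V_{t+1}\le V_t+\tfrac32a^2-b^2.
\]
By Assumption \ref{as:lip}, $\|z^{t+1}-w\|=\gamma\|F(z^t,\xi^t)-F(w,\xi^t)\|\le\frac12\|z^t-w\|$. Using \eqref{eq:close} at times $t+1$ and $t$, we get $a\le\eta+\frac12(b+\eta)$. Therefore
\[
\tfrac32a^2-b^2\le\tfrac38(b+3\eta)^2-b^2=\tfrac{27}5\eta^2-\tfrac58\big(b-\tfrac95\eta\big)^2\le\tfrac{27}5\eta^2.\qedhere
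\]
\end{proof}

It remains to iterate Lemma \ref{lem:descent} and to undo the shift at the two endpoints.

\begin{theorem}[Convergence of Algorithm \ref{alg:eg}]\label{thm:main}
Let Assumptions \ref{as:lip}--\ref{as:mix} hold and let $0\le\gamma\le\min\{\frac1{2L},\frac1{4\mu}\}$. Then for all integers $T\ge s\ge0$,
\begin{equation}\label{eq:main}
\E\|z^{T+1}-z^*\|^2\le(1+\mu\gamma)^{-(T-s)}\,\E\|z^s-z^*\|^2+\frac{50\gamma\tmix^2}{\mu}\sigma_*^2.
\end{equation}
In particular, the bound of \cite[Theorem 3.4]{SEGB} holds for every $T\ge\tmix$:
\begin{equation}\label{eq:original}
\E\|z^{T+1}-z^*\|^2\le\Big(1-\frac{\mu\gamma}2\Big)^T\bigg[\Big(1-\frac{\mu\gamma}2\Big)^{-\tmix}\E\|z^{\tmix}-z^*\|^2+\Delta_{\tmix}\bigg]+\frac{50\gamma\tmix^2}{\mu}\sigma_*^2,
\end{equation}
where $\Delta_{\tmix}:=\sum_{t=0}^{\tmix-1}\E\big[\|z^{t+\frac12}-z^t\|^2+\|z^{t+\frac12}-z^*\|^2\big]$.
\end{theorem}

\begin{proof}
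For $\gamma=0$ the iterates are constant and both bounds are trivial. Otherwise, put $\alpha:=\mu\gamma\in(0,\frac14]$, $R:=\frac{27\eta^2}{5\alpha}$ and $r_t:=\E\|z^t-z^*\|^2$. By \eqref{eq:close} and Young's inequality \eqref{eq:young} with $\beta=\alpha/4$,
\[
V_s\le\big(1+\tfrac\alpha4\big)r_s+\big(1+\tfrac4\alpha\big)\eta^2\le\big(1+\tfrac\alpha4\big)r_s+R.
\]
Lemma \ref{lem:descent} says that $V_{t+1}-R\le(V_t-R)/(1+\alpha)$, and so
\[
V_{T+1}\le(1+\alpha)^{-(T+1-s)}\big(1+\tfrac\alpha4\big)r_s+R.
\]
Now apply \eqref{eq:close} and \eqref{eq:young} with $\beta=\alpha/2$. Since $(1+\frac\alpha2)(1+\frac\alpha4)\le1+\alpha$ and $\alpha\le\frac14$,
\[
r_{T+1}\le\big(1+\tfrac\alpha2\big)V_{T+1}+\big(1+\tfrac2\alpha\big)\eta^2
\le(1+\alpha)^{-(T-s)}r_s+\Big(\frac98\cdot\frac{27}5+\frac94\Big)\frac{\eta^2}\alpha.
\]
The last term equals $49.95\,\gamma\tmix^2\sigma_*^2/\mu$, which proves \eqref{eq:main}. To get \eqref{eq:original}, take $s=\tmix$ and use $(1+\alpha)^{-1}\le1-\frac\alpha2$ and $\Delta_{\tmix}\ge0$.
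\end{proof}

\begin{corollary}[Step tuning for Theorem \ref{thm:main}]\label{cor:tuning}
Let Assumptions \ref{as:lip}--\ref{as:mix} hold, let $0<\epsilon\le r_0=\|z^0-z^*\|^2$, and take
\[
\gamma=\min\Big\{\frac1{2L},\ \frac1{4\mu},\ \frac{\mu\epsilon}{100\tmix^2\sigma_*^2}\Big\}.
\]
Then Algorithm \ref{alg:eg} reaches $\E\|z^{T+1}-z^*\|^2\le\epsilon$ within
\[
\mathcal O\bigg(\Big(\frac L\mu+\frac{\tmix^2\sigma_*^2}{\mu^2\epsilon}\Big)\log\frac{2r_0}\epsilon\bigg)\quad\text{oracle calls.}
\]
\end{corollary}

\begin{proof}
With $s=0$, the right-hand side of \eqref{eq:main} is at most $e^{-\mu\gamma T/2}r_0+\epsilon/2$. This is at most $\epsilon$ once $T\ge\frac2{\mu\gamma}\log\frac{2r_0}\epsilon$. Each iteration makes two oracle calls, and $L\ge\mu$.
\end{proof}

\section{Discussion}
The proof in \cite{SEGB} treats the term $\langle F(z^*,\xi^t),z^{t+\frac12}-z^*\rangle$ by moving the iterate $\tau$ steps into the past. This takes one lemma for the distance travelled and another for the remaining bias. It leads to a recursion with $\tau$ delayed terms, which is solved with exponential weights, an exchange of double sums and a separate account of the first iterations. Here the term cancels exactly in \eqref{eq:drift}, and the recursion has no delay.

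Removing the delay also matters for the statement. The argument of \cite{SEGB} takes $\tau\ge\tmix\log\frac{12}{\mu\gamma}$, uses $\gamma\le(\mu\tau)^{-1}$ to compare the weights, and writes $\tmix$ in place of $\tau$ in its last steps. Read literally, it therefore carries a logarithmic factor and a step size restriction that do not appear in \eqref{eq:original}. Theorem \ref{thm:main} confirms that neither is needed.

Analyses of general stochastic approximation such as \cite{LLZ, LXZ} solve a Poisson equation for every value of the iterate. They need the solution to be Lipschitz in the iterate, and they control the resulting remainders by letting the step size decrease. In our setting every sampled operator is strongly monotone, so only $F(z^*,\cdot)$ has to be averaged. The function $h$ does not depend on the iterate, and those remainders never appear.

Finally, the experiments in \cite[Section 5]{SEGB} suggest a stochastic term that is linear in $\tmix$. Our bound keeps the quadratic dependence, and we do not decide whether it can be improved under Assumptions \ref{as:lip}--\ref{as:mix}.

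\appendix
\section{Auxiliary Facts}
For $x,y,w,z\in\R^d$ and $\beta>0$,
\begin{gather}
2\langle x-y,w-z\rangle=\|x-z\|^2-\|y-z\|^2+\|y-w\|^2-\|x-w\|^2,\label{eq:identity}\\
\|x+y\|^2\le(1+\beta)\|x\|^2+(1+\beta^{-1})\|y\|^2.\label{eq:young}
\end{gather}
Both follow by expanding the squares, the second with $2\langle x,y\rangle\le\beta\|x\|^2+\beta^{-1}\|y\|^2$. For probability measures $\nu,\nu'$, the measure $|\nu-\nu'|$ has total mass $2\|\nu-\nu'\|_{\mathrm{TV}}$. Hence every bounded measurable $f:\mathsf M\to\R^d$ satisfies
\begin{equation}\label{eq:tv}
\Big\|\int f\,d\nu-\int f\,d\nu'\Big\|\le2\,\|\nu-\nu'\|_{\mathrm{TV}}\,\sup_{m\in\mathsf M}\|f(m)\|.
\end{equation}

\end{document}
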